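# Parameter estimation of ODE's from noisy times with unknown error laws

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the parameters of an analytic ordinary differential equation (ODE) when both the states and the observation times are measured with error. The laws of the true times, of the time errors and of the state errors are all unknown, and the errors need not have any moment. We show that a two-step estimator with no smoothing parameter converges at the rate $n^{-1/2+o(1)}$ at every identifiable parameter value, provided that the trajectory is not straight and does not repeat itself. This proviso disappears when the law of the time errors is known. The rate holds for all sample sizes if the characteristic functions of the errors decay at most exponentially. For arbitrary errors, it holds outside a set of sample sizes of density zero on the $\log\log n$ scale. This exception is unavoidable: in a Lotka-Volterra system with Gaussian errors, no estimator has a polynomial rate at every point of the model.

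## 1. Introduction

Many models in the sciences are specified by an initial value problem

$$\dot x(t)=F(t,x(t),\theta),\qquad x(0)=x_0(\theta),\qquad t\in[0,1], \tag{1.1}$$

whose parameter $\theta$ must be recovered from noisy values of the solution. Two-step methods first compute a nonparametric summary of the data and then fit the model to it. When the observation times are exact, such methods can reach the parametric rate, as shown by Brunel [2] and by Gugushvili and Klaassen [8].

The times themselves are often uncertain, for instance when each measurement is made on a different specimen whose age has to be assessed. Following Lalam and Klaassen [9], Remark 2.2 of [2] considers this case and obtains consistency by using a deconvolution smoother in the first step. With Gaussian time errors, such smoothers have logarithmic rates over Hölder classes [6]. The question is whether the parametric rate survives.

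This is a nonlinear errors-in-variables problem. For a known law of the time errors, Butucea and Taupin [3] obtain the root-$n$ rate when a weighted regression function is smoother than the error density. In the Gaussian case this essentially requires a meromorphic function, whereas solutions of nonlinear ODE's usually have complex branch points. For functions analytic in a strip their rate is $\exp(-c\sqrt{\log n})$, and they ask whether root-$n$ estimation is always possible. The estimators of Tsiatis and Ma [13] presuppose a nondegenerate efficient score. For unknown error laws, identifiability was established by Schennach and Hu [11], who also study a sieve estimator under high-level conditions, and by Gassiat, Le Corff and Lehéricy [7], whose nonparametric rates are logarithmic. An almost parametric rate is known in that setting for the radius of a sphere [4].

We prove the rate $n^{-1/2+o(1)}$ for general analytic equations, with no knowledge of the error laws and no genericity or arithmetic condition on the true parameter. The idea is to approximate the solution implicitly. The data give access to polynomials of degree about $\log n/\log\log n$, which is too low to approximate the solution well as a function of time. It is high enough to write very accurate polynomial equations for its graph. The difficulty is to ensure that the gradients of these equations are not also small. We prove that this can fail only at a few scales, for any analytic graph of any dimension.

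Section 2 defines the model and the estimator and proves consistency. Section 3 constructs the approximate equations and derives the rates, which are stated in Theorem 3.1. Section 4 shows on a Lotka-Volterra system that the exceptional scales do occur, for every estimator.

## 2. Two-step estimator

### 2.1. Statistical model

The parameter set $\Theta\subset\mathbb R^p$ is compact, $F$ and $x_0$ are real analytic, and the solutions $x_\theta:[0,1]\to\mathbb R^d$ exist on the whole interval. Then $(t,\theta)\mapsto x_\theta(t)$ is holomorphic near $[0,1]\times\Theta$. We use only this property, so $x_\theta$ may also stand for the observed coordinates of a larger system.

We observe $n$ independent copies of

$$\tau=T+\eta,\qquad y=x_{\theta^*}(T)+\epsilon, \tag{2.1}$$

where $T,\eta,\epsilon$ are independent. The coordinates of $\epsilon$ may be dependent. We write $x^*=x_{\theta^*}$.

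Fix $q\in(0,1/2]$. The unknown law $Q^*$ of $T$ belongs to the class $\mathcal Q$ of laws that are carried by some closed interval $I\subset[0,1]$ of length at least $q$ and dominate $q$ times Lebesgue measure on $I$. This class is weakly compact. We consider two cases.

- **Case U.** The laws of $\eta$ and $\epsilon$ are arbitrary and unknown.
- **Case K.** Both laws are arbitrary, that of $\eta$ is known, and that of $\epsilon$ is unknown.

An unknown error law absorbs a translation, so identifiability must hold modulo translations. Let $\mathcal N$ be the space of constant functions in Case K, and the span of the constants and $\dot x^*$ in Case U. We assume the following.

**(I)** If $x_\theta(t+s)-x^*(t)$ is constant on an interval, where $s=0$ in Case K, then $\theta=\theta^*$. Moreover $(\partial_\theta x_{\theta^*})u\notin\mathcal N$ for all $u\in\mathbb R^p\setminus\{0\}$.

For an autonomous equation in Case U, this requires a choice of the time origin, for instance by placing $x_0$ on a section transverse to the flow. In Case U only, we add a geometric condition, which implies $d\ge2$.

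**(G)** Each $x_\theta$ is one-to-one outside a finite set of times. The curve $x^*$ is not contained in a line, and $\dot x^*(t+s)=\dot x^*(t)$ on an interval only if $s=0$.

The letters $c,C$ denote positive constants that may change from line to line.

### 2.2. Principle

The first step is the empirical characteristic function $\varphi_n(a,b)$ of $(\tau,y)$. Its expectation is $\varphi(a,b)=\chi_\eta(a)\chi_\epsilon(b)\psi^*(a,b)$, where $\chi_\eta,\chi_\epsilon$ are the characteristic functions of the errors, $\psi^*=\psi_{\theta^*,Q^*}$, and

$$\psi_{\theta,Q}(a,b)=\int e^{i(at+b\cdot x_\theta(t))}\,dQ(t).$$

The second step uses a contrast from which the error laws factor out. In Case U, for $\xi=(a,a',b,b')$, let

$$\mathcal C(\varphi,\psi)=\varphi(a,b)\varphi(a',b')\psi(a,b')\psi(a',b)-\psi(a,b)\psi(a',b')\varphi(a,b')\varphi(a',b).$$

Its restriction to $a'=0$, $b'=0$ is the contrast of [7]. In Case K, for $\xi=(a,a',b)$, let

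$$\mathcal C(\varphi,\psi)=\varphi(a,b)\chi_\eta(a')\psi(a',b)-\chi_\eta(a)\psi(a,b)\varphi(a',b).$$

Let $D$ be the dimension of $\xi$. The estimator $(\hat\theta_n,\hat Q_n)$ is a measurable minimizer over $\Theta\times\mathcal Q$ of

$$\mathcal R_n(\theta,Q)=\Big(\int_{\mathbb R^D}|\mathcal C(\varphi_n,\psi_{\theta,Q})|^2e^{-|\xi|}\,d\xi\Big)^{1/2}. \tag{2.2}$$

This contrast compares two measures carried by sets of dimension less than $D$. To see this, write $\delta=|\theta-\theta^*|$ and $x_\theta=x^*+\delta v$. In Case U, put $r=4$ and

$$\Psi(t)=\big(t_1+t_3,\ t_2+t_4,\ x^*(t_1)+x^*(t_4),\ x^*(t_2)+x^*(t_3)\big),$$

$$W^+=(0,0,v(t_4),v(t_3)),\qquad W^-=(0,0,v(t_1),v(t_2)),$$

with $m^+=Q^*\otimes Q^*\otimes Q\otimes Q$ and $m^-=Q\otimes Q\otimes Q^*\otimes Q^*$. In Case K, put $r=2$ and

$$\Psi(t)=(t_1,t_2,x^*(t_1)+x^*(t_2)),\qquad W^+=(0,0,v(t_2)),\qquad W^-=(0,0,v(t_1)),$$

with $m^+=Q^*\otimes Q$ and $m^-=Q\otimes Q^*$. In both cases $r<D$, and

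$$\mathcal C(\varphi,\psi_{\theta,Q})=X\hat\mu,\qquad \mu=(\Psi+\delta W^+)_*m^+-(\Psi+\delta W^-)_*m^-. \tag{2.3}$$

Here $\hat\mu$ is the Fourier transform of $\mu$, and $X(\xi)$ is a product of three or four factors $\chi_\eta,\chi_\epsilon$. In particular $X$ is continuous and $X(0)=1$.

We need two facts about subanalytic sets; see [5]. A bounded subanalytic relation whose domain has positive measure admits a $C^1$ selection on some open set. By the Łojasiewicz inequality, a bounded subanalytic function $s\ge0$ on a cube that is positive almost everywhere satisfies $\mathrm{Leb}\{s<\rho\}\le C\rho^c$.

**Lemma 2.1.** *For almost every $t\in[0,1]^r$, the differential $d\Psi(t)$ is injective and no other point of the cube has the same image.*

*Number the coordinates of $\mathbb R^D$ so that the Jacobian $J$ of $(\Psi_1,\dots,\Psi_r)$ is not identically zero. For $j>r$, let $g_j$ be the minor of the matrix $(\partial_1\Psi,\dots,\partial_r\Psi,W^+-W^-)$ with rows $1,\dots,r,j$. Then $\max_j\sup|g_j|\ge c$ for all sufficiently small $\delta>0$.*

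*Proof.* The first assertion is obvious in Case K. In Case U, (G) implies that $\dot x^*(t_1),\dot x^*(t_4)$ are linearly independent almost everywhere, and so are $\dot x^*(t_2),\dot x^*(t_3)$. At such points $d\Psi$ is injective.

Suppose that $\Psi(\tilde t)=\Psi(t)$ for a $C^1$ map $\tilde t(t)\ne t$ on an open box. Comparing ranks, we may shrink the box so that $\tilde t$ is a diffeomorphism and the same independence holds at $\tilde t$. Differentiating $x^*(\tilde t_1)+x^*(\tilde t_4)=x^*(t_1)+x^*(t_4)$ shows that $(\tilde t_1,\tilde t_4)$ depends only on $(t_1,t_4)$. Likewise $(\tilde t_2,\tilde t_3)$ depends only on $(t_2,t_3)$. Since $\tilde t_1-t_1=t_3-\tilde t_3$ and $\tilde t_4-t_4=t_2-\tilde t_2$, the difference $\tilde t-t$ is constant. Then $\dot x^*(\tilde t_i)=\dot x^*(t_i)$, and (G) gives $\tilde t=t$, a contradiction.

Now suppose that all the $g_j$ vanish identically for some analytic $v$. Where $J\neq0$ we have $W^+-W^-=\sum a_i\partial_i\Psi$. In Case K this means that $v$ is constant. In Case U, $(a_1,a_4)$ depends only on $(t_1,t_4)$, $(a_2,a_3)$ depends only on $(t_2,t_3)$, and $a_1+a_3=a_2+a_4=0$. The $a_i$ are therefore locally constant, and

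$$v(t_4)-v(t_1)=a_1\dot x^*(t_1)+a_4\dot x^*(t_4).$$

Thus $v\in\mathcal N$ in both cases. Our functions $v$ lie within $O(\delta)$ of the compact set $\{(\partial_\theta x_{\theta^*})u:|u|=1\}$, which avoids $\mathcal N$. This proves the second assertion. □

### 2.3. Consistency

The identifiability argument for Case U below follows [7].

**Proposition 2.1.** *We have $\hat\theta_n\to\theta^*$ in probability. The measure $\mu_n$ associated with $(\hat\theta_n,\hat Q_n)$ by (2.3) satisfies*

$$\int|X\hat\mu_n|^2e^{-|\xi|}\,d\xi=O_P(1/n). \tag{2.4}$$

*Proof.* Let $\mathcal R$ be the criterion (2.2) with $\varphi$ in place of $\varphi_n$. Characteristic functions are bounded by one and $E|\varphi_n-\varphi|^2\le1/n$, so $\sup|\mathcal R_n-\mathcal R|=O_P(n^{-1/2})$. Since $\mathcal R(\theta^*,Q^*)=0$, we obtain (2.4).

By compactness, it remains to show that $\mathcal R(\theta,Q)=0$ implies $\theta=\theta^*$. In that situation the entire function $\hat\mu$ vanishes near the origin of $\mathbb R^D$, so $\mu=0$. In Case K, the first two coordinates give $Q=Q^*$. The others show that $x_\theta-x^*$ is constant, and (I) applies.

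In Case U, with $\psi=\psi_{\theta,Q}$, we have for all complex arguments

$$\psi^*(a,b)\psi(a,0)\psi(0,b)=\psi(a,b)\psi^*(a,0)\psi^*(0,b).$$

By (G), the image of $e^{iat}dQ(t)$ under $x_\theta$ is nonzero for every $a\in\mathbb C$. Hence neither $\psi(a,\cdot)$ nor $\psi^*(a,\cdot)$ vanishes identically. It follows that $\psi(a,0)/\psi^*(a,0)$ has no zeros or poles. By Hadamard's theorem it equals $e^{ias}$, where $s$ is the difference of the means of $Q$ and $Q^*$.

The identity becomes $e^{ias}\psi^*(a,b)\psi(0,b)=\psi(a,b)\psi^*(0,b)$. This is an equality of two laws on $\mathbb R\times\mathbb R^d$. Their conditional means given the first coordinate show that $x_\theta(t+s)-x^*(t)$ is constant on an interval, and (I) applies again. □

## 3. Asymptotics of the two-step estimator

For a polynomial $G=\sum G_\alpha z^\alpha$ with complex coefficients, put $\|G\|_R=\sum|G_\alpha|R^{|\alpha|}$. This norm is submultiplicative, and $\|\partial_iG\|_R\le R^{-1}(\deg G)\|G\|_R$. A number is called *dyadic* if it is an integer power of 2.

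### 3.1. Approximate equations of analytic graphs

In this subsection $r\ge1$ is arbitrary, and constants depend only on $r$ unless otherwise indicated. Let $\mathbb D_s\subset\mathbb C^r$ be the closed polydisc of radius $s$. Let $f$ be holomorphic near $\mathbb D_9$ with $|f|\le1$, and write $G^\flat(t)=G(t,f(t))$.

We say that a dyadic integer $\ell$ is *$(R,\gamma)$-good* for $f$ if there is a space $\mathcal H$ of polynomials $H(t,y)$ of degree at most $\ell^2$, with $\dim\mathcal H\ge \ell^r/\log^{30r}(R\ell)$, and a Hermitian norm on $\mathcal H$ whose unit vectors satisfy

$$\|H\|_R\le1,\qquad \sup_{\mathbb D_1}|H^\flat|\le e^{-\ell/9},\qquad \sup_{\mathbb D_3}|(\partial_yH)^\flat|\ge e^{-10\gamma\ell}. \tag{3.1}$$

**Proposition 3.1 (Most scales are good).**

**(i)** *Let $R$ be large and let $\gamma\le1$ be dyadic with $\gamma^{r+1}\ge1/\log R$. At most $C\gamma^{-r-1}(\log\log R)^2$ dyadic integers $\ell\le R^{1/4}$ fail to be $(R,\gamma)$-good.*

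**(ii)** *For fixed $R\ge9$ and $\gamma\in(0,1]$, every sufficiently large dyadic $\ell$ is $(R,\gamma)$-good.*

The proof factors interpolation determinants into extremal leading coefficients. This device goes back to Zaharjuta [15]; see [14] and [12] for later forms. We use it to show that each failure increases a bounded quantity by a definite factor.

*Proof.* **Step 1: determinants.** A *configuration* is a finite set $Z\subset\mathbb D_2$ with a dyadic weight $\omega_z\ge1$ at each point. For a dyadic level $L\ge\max\omega_z$, put

$$S_Z(L)=\{(z,\alpha)\in Z\times\mathbb N^r:\omega_z|\alpha|<L\},\qquad \nu_Z=\frac1{r!}\sum_z\omega_z^{-r}.$$

Then $\nu_ZL^r\le|S_Z(L)|\le\frac43\nu_ZL^r$ as soon as $L/\max\omega_z$ is large. Order the pairs by $\omega_z|\alpha|$, then by $z$, then lexicographically in $\alpha$.

Let $\Lambda_{z,\alpha}(G)$ be the coefficient of $(t-z)^\alpha$ in $G^\flat$. Cauchy's inequality gives $|\Lambda_{z,\alpha}(G)|\le\sup_{\mathbb D_3}|G^\flat|\le\|G\|_R$. With $\mathcal B_L=\{G:\deg G\le L^2,\ \|G\|_R\le1\}$, define

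$$V_Z(L)=\log\max_{G_j\in\mathcal B_L}\big|\det(\Lambda_i(G_j))_{i,j\in S_Z(L)}\big|,\qquad \lambda_Z(L)=-\frac{V_Z(L)}{L^{r+1}}.$$

Define $V^{(2)}_Z(L)$ in the same way for the doubled list of functionals $\Lambda_i(G)$, $\Lambda_i(\partial_yG)$.

The *pivots* of an ordered list of $N$ functionals are

$$\kappa_i=\max\{|\Lambda_i(G)|:G\in\mathcal B_L,\ \Lambda_j(G)=0\text{ for }j<i\}.$$

They satisfy

$$\prod\kappa_i\le\max|\det|\le N^N\prod\kappa_i. \tag{3.2}$$

The first inequality comes from a triangular matrix. For the second, let $\Delta_i$ be the maximal determinant for the first $i$ functionals. The cofactor combination of $i$ maximizing polynomials has norm at most $i\Delta_{i-1}$, is annihilated by the first $i-1$ functionals, and has $|\Lambda_i|=\Delta_i$. Hence $\Delta_i\le i\Delta_{i-1}\kappa_i$.

We also need an upper bound. Let $N=|S_Z(L)|$, and expand each $G_j^\flat$ at the origin. Its coefficients are at most $9^{-|\beta|}$, while $|\Lambda_i(t^\beta)|\le3^{|\beta|}$. Only $N$-tuples of distinct multi-indices contribute to the determinant, and these satisfy $\sum_j|\beta_j|\ge cN^{1+1/r}-CN$. Therefore

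$$V_Z(L)\le CN\log(2N)-cN^{1+1/r}. \tag{3.3}$$

**Step 2: change of level.** For part (i), fix dyadic numbers $M\in[\log^8R,2\log^8R)$ and $\ell_0\in[M,M^3)$. Consider the numbers $\ell_j=M^{2j}\ell_0\le R^{1/4}$; there are at most $\log R$ of them. Let $A_j$ consist of $\ell_j$ equally spaced points on the circle of radius $1+1/(j+1)$. Distinct points of $\bigcup_jA_j$ are at least $1/R$ apart.

We use only configurations contained in $\bigcup_jA_j^r$, with weight $\ell_j$ on $A_j^r$, and only levels $L\le\sqrt R$. Thus $\log(2|S_Z(L)|)\le C\log R$ and $\partial_y\mathcal B_L\subset\mathcal B_L$.

We claim that if $\max\omega_z\le L/M$ and $k\in[\sqrt M,M]$ is dyadic, then

$$\begin{aligned}V_Z(kL)&\ge k^{r+1}V_Z(L)-\zeta\nu_Z(kL)^{r+1},\\ V_Z^{(2)}(kL)&\ge 2k^{r+1}V_Z(L)-\zeta\nu_Z(kL)^{r+1},\end{aligned}\qquad \zeta=\frac{C}{\log^2R}. \tag{3.4}$$

Put $h=y-f(t)$ and expand polynomials at each $z\in Z$ in the monomials $(t-z)^\alpha h^e$. The coefficients with $e=0$ and $e=1$ are the functionals of the doubled list. Give $(z,\alpha,e)$ the weight $\omega_z|\alpha|+eL$. Order the triples by weight, then by $z$, then lexicographically in $(e,\alpha)$. At each $z$ this order is compatible with multiplication, and $S_Z(L)\times\{0\}$ is an initial segment.

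We may assume that $V_Z(L)>-\infty$. Let $\Phi_{z,\alpha}\in\mathcal B_L$ attain the pivot $\kappa_{z,\alpha}$. Its first nonzero coefficient has index $(z,\alpha,0)$. Let $Y_z=y-p_z(t)$, where $p_z$ is the Taylor polynomial of $f$ at $z$ of degree $L/\omega_z$. The first monomial of $Y_z$ at $z$ is $h$. Finally, put $K=rkL/M+2L$ and

$$\Pi_z(t)=\prod_{i=1}^r\ \prod_{j:\,\ell_j\le L/M}\ \prod_{a\in A_j\setminus\{z_i\}}\Big(\frac{t_i-a}{z_i-a}\Big)^{\lceil K/\ell_j\rceil}.$$

Then $\Pi_z(z)=1$, and all monomials of $\Pi_z$ at the other points of $Z$ have weight at least $K$. Its degree is at most $2rK\log R$, and $\log\|\Pi_z\|_R\le CK\log^2R$.

For $(z,\beta)\in S_Z(kL)$, write $\beta=k\alpha+\alpha'$ with $0\le\alpha_i'<k$, so that $(z,\alpha)\in S_Z(L)$. For $e\in\{0,1\}$ define

$$U_{z,\beta,e}=\Phi_{z,\alpha}^k\,(t-z)^{\alpha'}\,Y_z^e\,\Pi_z.$$

Its first monomial at $z$ is $(t-z)^\beta h^e$. This monomial has a coefficient of modulus $\kappa_{z,\alpha}^k$ and a weight less than $k\omega_z|\alpha|+K$. At the other points all weights are at least $k\omega_z|\alpha|+K$. These polynomials therefore give triangular matrices, both for the simple list and for the doubled one.

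Their degrees are at most $(kL)^2$, and

$$\log\|U_{z,\beta,e}\|_R\le CK\log^2R\le CkL/\log^2R.$$

Each $(z,\alpha)$ is used for at most $k^r$ values of $\beta$, and $\kappa_{z,\alpha}\le1$. Normalizing the polynomials and applying (3.2) proves (3.4).

**Step 3: one round.** We examine $\ell_1,\ell_2,\dots$ in turn. Round $j$ starts at level $L=M\ell_{j-1}$, with a configuration $Z$ whose weights are at most $\ell_{j-1}$. Write $\nu=\nu_Z$, $\lambda=\lambda_Z(L)$ and $\ell=\ell_j=ML$. We assume that $\lambda\le\nu/2$, which will be checked in Step 4. The round ends at level $M\ell$, in one of three ways.

*Outcome A:* $\lambda_Z(\ell)\le\lambda-\gamma^{r+1}\nu$. We keep $Z$.

Suppose that this does not occur. Then (3.4) gives

$$V^{(2)}_Z(\ell)\ge2V_Z(\ell)-(2\gamma^{r+1}+\zeta)\nu\ell^{r+1}.$$

We now order the doubled list differently, with all the $\Lambda_i(G)$ first and all the $\Lambda_i(\partial_yG)$ afterwards. Call the pivots of these two halves $\kappa_i$ and $\kappa_i'$. Differentiating an extremal polynomial shows that $\kappa_i'\le\kappa_i$. By (3.2),

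$$\sum_{S_Z(\ell)}\log(\kappa_i/\kappa_i')\le3\nu(\gamma\ell)^{r+1},$$

and every term of this sum is nonnegative.

Consider the initial segment $S_Z(\gamma\ell)$, of size $N_0\ge\nu(\gamma\ell)^r$. By (3.2) and (3.4) with $k=\gamma M$, the sum of $\log\kappa_i$ over this segment is at least $-\nu(\gamma\ell)^{r+1}$. Consequently

$$\sum_{S_Z(\gamma\ell)}\log\kappa_i'\ge-4N_0\gamma\ell. \tag{3.5}$$

Let $G_1,\dots,G_{N_0}\in\mathcal B_\ell$ attain these pivots, and put $G_u=\sum u_iG_i$. Every $G_u$ is annihilated by all $\Lambda_i$ with $i\in S_Z(\ell)$. The triangular matrix $(\Lambda_i(\partial_yG_{i'}))_{i,i'\le N_0}$ has entries bounded by one and determinant at least $e^{-4N_0\gamma\ell}$ in modulus. At least half of its singular values are therefore at least $e^{-9\gamma\ell}$. We obtain a subspace $E\subset\mathbb C^{N_0}$ of dimension at least $N_0/2$ on which

$$\sup_{\mathbb D_3}|(\partial_yG_u)^\flat|\ge N_0^{-1}e^{-9\gamma\ell}|u|. \tag{3.6}$$

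Diagonalize the Hermitian form $\sum_{z\in A_j^r}|G_u^\flat(z)|^2$ on $E$. There is a subspace $E'$ of dimension $N_1\ge N_0/4$ on which one of the following holds.

*Outcome B: the form is at most $e^{-\ell/4}|u|^2$.* Truncate the Taylor series of $G_u^\flat$ below degree $\ell$ in each variable. The error on $\mathbb D_2$ is at most $CN_0(2/9)^\ell|u|$. Discrete Fourier inversion on $A_j^r$ then gives $\sup_{\mathbb D_1}|G_u^\flat|\le e^{-\ell/9}|u|$. So the polynomials $G_u/N_0$, for unit $u\in E'$, satisfy (3.1). Our configurations will always contain a point of weight $\ell_0$, so $\nu\ge M^{-3r}/r!$ and $N_1\ge\ell^r/\log^{30r}R$. Hence $\ell$ is good. We keep $Z$.

*Outcome C: the form is at least $e^{-\ell/4}|u|^2$.* Choose $N_1$ points of $A_j^r$ that maximize the modulus of the evaluation determinant of $\{G_u^\flat:u\in E'\}$. Let $P_z$ be the corresponding Lagrange basis. Cramer's rule gives $|P_z^\flat|\le1$ on $A_j^r$, whence $\|P_z\|_R\le e^{\ell/7}$. Add these points to $Z$ with weight $\ell$. The new configuration $Z^+$ has

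$$\nu^+-\nu=\frac{N_1}{r!\,\ell^r}\ge c\gamma^r\nu.$$

For a new point $z$ and $|\alpha|<M$, the polynomial $P_z^M(t-z)^\alpha$ has norm at most $e^{M\ell/4}$ and degree at most $(M\ell)^2$. It is annihilated by all functionals of level $M\ell$ at the other points, old or new. At $z$ these polynomials give a triangular matrix with unit diagonal. There are at most $\frac43(\nu^+-\nu)(M\ell)^r$ of them in total, so block triangularity gives

$$\lambda_{Z^+}(M\ell)\le\lambda_Z(M\ell)+\tfrac13(\nu^+-\nu). \tag{3.7}$$

**Step 4: counting the failures.** Start with a single point $z\in A_0^r$. The polynomials $(t-z)^\alpha/(2R)^M$, $|\alpha|<M$, show that initially $\lambda\le\nu/3$. By (3.4) and (3.7), a round increases $\lambda$ by at most $2\zeta\nu$ plus one third of the increase of $\nu$. There are at most $\log R$ rounds, so $\lambda\le\nu/2$ throughout.

It now follows from (3.3) that $\nu\le C$ and $\lambda\ge-\nu$. Thus the quantity $w=\nu-\lambda$ lies in $[\nu/2,2\nu]$. It starts above $cM^{-3r}$ and stays below $C$.

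Each round multiplies $w$ by at least $1-4\zeta$. A round with outcome A or C multiplies it by at least $1+c\gamma^{r+1}$. Since $\zeta\log R$ is bounded, these two outcomes occur at most $C\gamma^{-r-1}\log M$ times. The $2\log_2M$ choices of $\ell_0$ cover all dyadic $\ell\in[M^3,R^{1/4}]$. This proves (i).

**Step 5: fixed $R$.** Take $Z=\{0\}$ with weight one. The construction of Step 2 needs no factor $\Pi_z$. It gives (3.4) for all large dyadic $k,L$, with $\zeta=C_R(k^{-1}+L^{-1}\log L)$. The monomials $t^\alpha$ give $\kappa_\alpha\ge R^{-|\alpha|}$, so $\lambda_Z(L)$ is bounded by (3.2) and (3.3). The first inequality of (3.4) shows that its upper limit is at most its lower limit. It therefore converges, and the second inequality gives

$$V_Z^{(2)}(\ell)\ge2V_Z(\ell)-o(\ell^{r+1}).$$

Now $\kappa_i'\le\ell^2\kappa_i$. Fix a dyadic $\gamma'\le\gamma/\log R$. Comparing pivots as in Step 3 gives (3.5) for large $\ell$, with the sum taken over $S_Z(\gamma'\ell)$ and $N_0=|S_Z(\gamma'\ell)|$. So (3.6) holds on a space of dimension at least $c(\gamma'\ell)^r$. Every $G_u^\flat$ vanishes to order $\ell$ at the origin, and Schwarz's lemma gives $\sup_{\mathbb D_1}|G_u^\flat|\le9^{-\ell}\|G_u\|_R$. This proves (ii). □

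### 3.2. From the contrast to the parameter

We return to the measure $\mu$ of (2.3). Constants may now depend on the model, on $\theta^*$ and on $q$, but not on the candidate $(\theta,Q)$. All these measures are carried by a fixed ball $\mathcal K$, which we choose to contain $\Psi([0,1]^r)$.

**Lemma 3.1.** *There is $c_0>0$ with the following property. Fix $b_0>0$, let $L$ be large, and let $b_0\le b\le c_0L$. If $\|\hat\mu\|_{L^2([-b,b]^D)}\le e^{-L}L^{-D-1}$, then, with $R=L/b$,*

$$\Big|\int G\,d\mu\Big|\le e^{-L}\|G\|_R\quad\text{for every polynomial }G. \tag{3.8}$$

*Proof.* The Taylor polynomial $P$ of $\hat\mu$ of degree $\lfloor L\rfloor$ is within $(Cb/L)^L\le e^{-2L}$ of $\hat\mu$ on the cube. Nikolskii's inequality, $\sup|P|\le(L+1)^D(2b)^{-D/2}\|P\|_{L^2}$, gives $\sup|P|\le e^{-L}$. V. Markov's coefficient inequality gives $|\partial^\alpha P(0)|\le(L/b)^{|\alpha|}\sup|P|$. This proves (3.8) for monomials of degree at most $L$. For higher degrees use $|\int z^\alpha d\mu|\le2C^{|\alpha|}$ and $R\ge1/c_0$. □

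Fix an interior point of $[0,1]^r$ at which $J\ne0$. Near it, each $\Psi_j$, $j>r$, is a holomorphic function of $(\Psi_1,\dots,\Psi_r)$. After a fixed translation and rescaling of the variables, this gives functions $f_j$ as in Section 3.1. They depend only on $x^*$.

**Proposition 3.2 (Stability).** *There are positive constants $\delta_0,\gamma_0,R_0,c,C$ such that the following holds for large $L$. Suppose that $0<\delta\le\delta_0$ and that (3.8) holds for some $R\in[R_0,L^2]$.*

**(i)** *We have $\delta\le\exp(-cL/\log L)$.*

**(ii)** *Let $1/\log L\le\gamma\le\gamma_0$ and $R^2\le R'\le L^{10}$. If every dyadic $\ell\in[L/\log^2L,\,L\log L]$ is $(R',\gamma)$-good for all the $f_j$, then $\delta\le e^{-(1-C\gamma)L}$.*

*Proof.* The maps $\Psi,W^\pm$ are uniformly bounded on a convex complex neighborhood $\Omega$ of the cube. We use two standard facts about holomorphic functions $u$ on $\Omega$ with $|u|\le1$.

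- By the two-constants theorem, $\sup_{K_2}|u|\le(\sup_{K_1}|u|)^c$ for a fixed compact $K_2\subset\Omega$. Here $K_1$ may be a fixed set with nonempty interior, or any real box in the cube with sides at least $q$.
- If $\sup_{[0,1]^r}|u|$ is bounded below, then $\mathrm{Leb}\{t\in[0,1]^r:|u(t)|<\rho\}\le C\rho^c$, uniformly in $u$; see [1].

Choose $j$ with $\sup|g_j|\ge c$, and put

$$s(t)=\inf_{t'\in[0,1]^r\setminus\{t\}}\frac{|\Psi(t')-\Psi(t)|}{|t'-t|},\qquad \Sigma_\rho=\{t:\min(s(t),|J(t)|,|g_j(t)|)<\rho\}.$$

The function $s$ is subanalytic, and it is positive almost everywhere by Lemma 2.1. Hence $\mathrm{Leb}(\Sigma_\rho)\le C\rho^c$. The measure $m^+$ is carried by a box $\mathcal I$ with sides at least $q$, on which it dominates $q^r$ times Lebesgue measure.

In the integrals below, polynomials and their derivatives are evaluated at $\Psi(t)$. Taylor's formula and (3.8) give

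$$\Big|\int G\,d(m^+-m^-)\Big|\le e^{-L}\|G\|_R+C\delta\|G\|_{C^1(\mathcal K)}, \tag{3.9}$$

$$\begin{aligned}\delta\Big|\int\nabla G\cdot W^+dm^+&-\int\nabla G\cdot W^-dm^-\Big|\\&\le2\sup_{[0,1]^r}|G\circ\Psi|+e^{-L}\|G\|_R+C\delta^2\|G\|_{C^2(\mathcal K)}.\end{aligned} \tag{3.10}$$

To localize near a point $t^0$ we use $B_k(z)=(1-|z-\Psi(t^0)|^2/C_1)^k$, with a fixed $C_1>2(\operatorname{diam}\mathcal K)^2$.

**(i)** Take a small fixed $\rho$ and a point $t^0\in\mathcal I\setminus\Sigma_\rho$. Near $t^0$, $\Psi_j$ is a holomorphic function of $(\Psi_1,\dots,\Psi_r)$, with uniform bounds. Let $p_k$ be its Taylor polynomial of degree $k=\lceil2\log(1/\delta)\rceil$, and let $H=z_j-p_k(z_1,\dots,z_r)$.

The values $a^\pm$ of $\nabla H\cdot W^\pm$ at $t^0$ satisfy $|a^+-a^-|=|g_j(t^0)/J(t^0)|\ge c$. On a ball $U$ of small fixed radius around $t^0$, we have $|H\circ\Psi|\le Ce^{-k}$, and $\nabla H\cdot W^\pm$ is within $|a^+-a^-|/4$ of $a^\pm$.

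The $C^2$ norm of $H$ is bounded near $\Psi(t^0)$ and is at most $C^k$ on $\mathcal K$. Take $B=B_{Ak}$, with $A$ a large fixed integer. Then $B$ and $BH$ have $C^2(\mathcal K)$ norms at most $Ck^2$, and their norms $\|\cdot\|_R$ are at most $R^{Ck}$. Because $s(t^0)\ge\rho$, they and their gradients are at most $Ce^{-k}$ at $\Psi(t)$ for $t\notin U$. Also $\int B\,dm^+\ge ck^{-r}$.

Apply (3.9) to $B$ and (3.10) to $BH$. We obtain

$$c\delta k^{-r}\le Ck^2(e^{-k}+\delta^2)+e^{-L}R^{Ck}.$$

For small $\delta_0$ the first term on the right is absorbed by the left side. Hence $L\le Ck\log R$, which proves (i).

**(ii)** We may assume that $\delta\ge e^{-L}$. Choose a dyadic $\ell$ between $A\log(1/\delta)$ and $2A\log(1/\delta)$, with $A$ a large constant. By (i), this $\ell$ is good. Regard the corresponding space $\mathcal H$ for $f_j$ as a space of polynomials in $z_1,\dots,z_r,z_j$. Since $R'\ge R^2$, its unit vectors satisfy $\|H\|_R\le1$ in these variables. The two-constants theorem and Cauchy's inequality give

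$$\sup_{[0,1]^r}\big(|H\circ\Psi|+|d(H\circ\Psi)|\big)\le\delta^2,\qquad \kappa:=\sup_{\mathcal I}|\nabla H\circ\Psi|\ge\delta^{C\gamma}. \tag{3.11}$$

We first choose $H$ so that its gradient is not concentrated on $\Sigma_\rho$. Truncate the Chebyshev expansion of $\nabla H\circ\Psi$ on the cube at degree $N=\lceil C\ell\rceil$ in each variable. The error is at most $e^{-\ell}$. By (3.11), this linear operation is injective on $\mathcal H$.

Let $(e_i)$ be an orthonormal basis of its range for the product arcsine probability measure $\omega$ on $\mathcal I$. Comparison with the full Chebyshev basis gives $\sum_i|e_i|^2\le D(2N+1)^r$ on $\mathcal I$. Hölder's inequality gives $\omega(\Sigma_\rho)\le C\rho^c$. Since $\dim\mathcal H\ge\ell^r/\log^{C}L$, we can take $\rho=(\log L)^{-C_2}$, with $C_2$ large, so that

$$\sum_i\int_{\Sigma_\rho}|e_i|^2d\omega\le\tfrac12\dim\mathcal H.$$

Some $e_i$ then satisfies $|e_i(t^0)|^2\ge1/2$ at a point $t^0\in\mathcal I\setminus\Sigma_\rho$. Let $H$ be the unit vector whose image is a positive multiple of $e_i$. Markov's inequality for the derivatives of a polynomial shows that

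$$|\nabla H(\Psi(t))|\ge\kappa L^{-C}\quad\text{for }t\in\mathcal I,\ |t-t^0|\le L^{-C}.$$

Put $B=B_{\lceil\sqrt L\rceil}$ and $I^\pm=\int B|\nabla H|^2dm^\pm$. Then $I^+\ge\kappa^2L^{-C}$.

Let $w^\pm=W^\pm(t^0)$ and $w=w^+-w^-$. Let $U$ be the ball of radius $c_1\rho^2$ around $t^0$, where $c_1$ is a small constant chosen below. Since $s(t^0)\ge\rho$, we have $B\circ\Psi\le e^{-L^{1/3}}$ outside $U$. On $U$, the minor of $(d\Psi,w)$ with rows $1,\dots,r,j$ is at least $\rho/2$ in modulus. Cramer's rule and (3.11) give

$$|\partial_wH|^2\ge c\rho^2|\nabla H|^2-\delta^4\quad\text{on }\Psi(U\cap[0,1]^r), \tag{3.12}$$

with $c$ independent of $c_1$.

Let a bar denote conjugation of coefficients. Apply (3.9) to $|\nabla H|^2$, $B|\nabla H|^2$ and $B\,\overline{\partial_wH}\,\partial_{w^-}H$, and apply (3.10) to $BH\,\overline{\partial_wH}$. The norms of all these polynomials and of their factors are at most $\Xi=\exp(C\sqrt L\log L)$. The first two applications give $\int|\nabla H|^2dm^-\le\kappa^2+C\Xi\delta$ and $I^-\le I^++C\Xi\delta$. The last one, with (3.11), gives

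$$\Big|\int B\,\overline{\partial_wH}\,\nabla H\cdot W^+dm^+-\int B\,\overline{\partial_wH}\,\nabla H\cdot W^-dm^-\Big|\le C\Xi\big(\delta+e^{-L}/\delta\big).$$

Replace $W^\pm$ by $w^\pm$, treating $U$ and its complement separately. Then use the third application to replace $m^-$ by $m^+$. The result is

$$\int B|\partial_wH|^2dm^+\le Cc_1\rho^2I^++Ce^{-L^{1/3}}\kappa^2+C\Xi\big(\delta+e^{-L}/\delta\big).$$

By (3.12), the left side is at least $c\rho^2I^+-e^{-L^{1/3}}\kappa^2-\delta^4$. For small $c_1$ we conclude that $\kappa^2L^{-C}\le\Xi(\delta+e^{-L}/\delta)$.

Part (i) and $\gamma\ge1/\log L$ give $L^C\Xi\le\delta^{-\gamma}$. With (3.11) this yields $\delta^{C\gamma}\le\delta+e^{-L}/\delta$. For small $\gamma_0$ we obtain $\delta^{1+C\gamma}\le2e^{-L}$, which proves (ii). □

### 3.3. Rates of convergence

Call a set $\mathcal E$ of integers *thin* if it has density zero on the $\log\log$ scale, that is,

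$$\sum_{n\in\mathcal E,\ 3\le n\le N}\frac1{n\log n}=o(\log\log N).$$

**Theorem 3.1 (Nearly parametric rate).** *Assume (I), and in Case U assume also (G). Let $Q^*\in\mathcal Q$, and let the laws of $\eta$ and $\epsilon$ be arbitrary.*

**(a)** *There is a thin set $\mathcal E$, depending on $x^*$ but not on $Q^*$ or on the error laws, such that*

$$P\Big(|\hat\theta_n-\theta^*|>n^{-1/2+(\log\log n)^{-1/11}}\Big)\to0\qquad(n\to\infty,\ n\notin\mathcal E).$$

**(b)** *Suppose that $|\chi_\eta(a)|\ge ce^{-C|a|}$ and $|\chi_\epsilon(b)|\ge ce^{-C|b|}$ for some constants, which need not be known. Then, along all integers, $\hat\theta_n-\theta^*=O_P(n^{-1/2+\gamma})$ for every $\gamma>0$.*

**(c)** *With no condition on the errors, and along all integers, $\hat\theta_n-\theta^*=O_P(\exp(-c\log n/\log\log n))$ for some $c>0$.*

*Proof.* By Proposition 2.1, $|\hat\theta_n-\theta^*|\le\delta_0$ with probability tending to one. Choose $b_0$ such that $|X|\ge1/2$ on $[-b_0,b_0]^D$, and put $L=\frac12\log n-(D+2)\log\log n$. By (2.4) and Lemma 3.1, $\mu_n$ satisfies (3.8) with $R=L/b_0$, with probability tending to one. Proposition 3.2(i) gives (c).

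For (a), consider a block $2^k\le\log L<2^{k+1}$. Put $R'=\exp(10\cdot2^k)$, so that $L^5<R'\le L^{10}$, and choose a dyadic $\gamma\asymp2^{-k/10}$. Since $r\le4$, Proposition 3.1(i) shows that at most $Ck^22^{k/2}$ dyadic integers up to $(R')^{1/4}$ fail to be good for some $f_j$. Each of them violates the hypothesis of Proposition 3.2(ii) only when $\log L$ lies in an interval of length $Ck$.

Let $\mathcal E$ be the set of $n$ for which this happens. Since $\log L=\log\log n+O(1)$, the sum defining thinness is $O(S^{1/2}\log^3S)$, where $S=\log\log N$. So $\mathcal E$ is thin. Outside it, Proposition 3.2(ii) applies with $\gamma=O((\log\log n)^{-1/10})$, which proves (a).

For (b), fix a small $\gamma$ and put $L=(\frac12-\gamma)\log n$ and $b=L/R$. If the constant $R$ is large enough, then $|X(\xi)|e^{-|\xi|/2}\ge cn^{-\gamma/2}$ on $[-b,b]^D$. Again (3.8) holds with probability tending to one. By Proposition 3.1(ii), all large dyadic integers are $(R^2,\gamma)$-good. Proposition 3.2(ii) then bounds the error by $n^{-(1-C\gamma)(1/2-\gamma)}$, where $C$ does not depend on $\gamma$. □

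**Remark 3.1.** Part (b) covers Laplace, logistic, Student and Cauchy errors, and part (a) also covers Gaussian errors. The estimator is the same for all of them. The exponent $1/2$ cannot be improved, since the model contains regular parametric submodels.

## 4. Optimality in a Lotka-Volterra system

We now show that the thin set cannot be removed. Consider the following special case of the quadratic system (4.2) of [2]:

$$\dot x_1=-x_1^2,\qquad\dot x_2=-\theta x_1x_2,\qquad x(0)=(1,1). \tag{4.1}$$

Its solution is $x_\theta(t)=((1+t)^{-1},(1+t)^{-\theta})$. Let $\Theta\subset[2,3]$ be any closed interval of positive length. Condition (G) is immediate. So is (I), because the first coordinate fixes the time origin.

Let $(\eta,\epsilon)$ be standard Gaussian, and suppose that this is known. Let $\mathcal P$ be the set of densities on $[0,1]$ with values in $[1/2,2]$, with the $L^\infty$ distance. We use the classical method of matching moments; see for instance [10].

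**Theorem 4.1 (No polynomial rate holds everywhere).** *Let $\tilde\theta_n$ be any sequence of estimators in this model.*

**(i)** *There is $C=C(\Theta)$ such that, for all large $n$,*

$$\sup_{\theta\in\Theta,\ \pi\in\mathcal P}P_{\theta,\pi}\Bigg(|\tilde\theta_n-\theta|\ge\exp\bigg(-C\log n\sqrt{\frac{\log\log\log n}{\log\log n}}\bigg)\Bigg)\ge\frac13.$$

**(ii)** *For all $(\theta,\pi)$ in a residual subset of $\Theta\times\mathcal P$ and all $a>0$, we have $P_{\theta,\pi}(|\tilde\theta_n-\theta|>n^{-a})>1/3$ for infinitely many $n$.*

*Proof.* Fix a rational $\theta_0$ in the interior of $\Theta$, with denominator $b$, and a density $\pi\in\mathcal P$ bounded away from $1/2$ and $2$. Put

$$L=\log n,\qquad k=\Big\lceil\frac{10L}{\log L}\Big\rceil,\qquad m=\bigg\lceil\sqrt{\frac{\log L}{\log\log L}}\bigg\rceil,\qquad K=3bk.$$

Write $\sigma=b^{-1}\log(1+t)\in[0,\sigma_1]$. Let $\mathcal X$ be the real span of the functions $\sigma^le^{j\sigma}$, for integers $0\le l<m$ and $|j|\le K$. We claim that every coefficient of $g\in\mathcal X$ is at most $e^{Cmk\log m}\|g\|_{L^1}$.

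Let $\mathsf T$ be the shift of $\sigma$ by $s=\sigma_1/(2m(2K+1))$, and put $\lambda_j=e^{js}$. The operator $(\mathsf T-\lambda_j)^m$ annihilates the $j$-th exponential component of $\mathcal X$. Let $A(\lambda)=\prod_{i\ne j}(\lambda-\lambda_i)^m$. For $|\lambda-\lambda_j|\le s/4$,

$$|A(\lambda)|\ge\big((s/4)^{2K}(K!)^2\big)^m\ge(c/m)^{2Km}.$$

Multiply $A$ by the Taylor polynomial of $1/A$ at $\lambda_j$ of degree $m-1$. The product $P$ has degree less than $m(2K+1)$. By Cauchy's inequality, the moduli of its coefficients sum to at most $e^{Cmk\log m}$. The operator $P(\mathsf T)$ is the projection on the $j$-th component, and it involves only shifts by at most $\sigma_1/2$. This bounds that component in $L^1[0,\sigma_1/2]$. Recovering its coefficients costs a further factor $C^{k+m}$, which proves the claim.

Let $\zeta=\exp(-C'mk\log m)$ with $C'$ large, and let $S$ be the operator on $\mathcal X$ that multiplies $\sigma^le^{j\sigma}$ by $(1+\zeta)^l$. By the claim, the functional $g\mapsto\int(Sg-g)\pi\,dt$ has norm $o(1)$ on $\mathcal X\subset L^1$. The Hahn-Banach theorem provides a function $h$ with $\|h\|_\infty=o(1)$ such that

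$$\int g\,(\pi+h)\,dt=\int(Sg)\,\pi\,dt\qquad(g\in\mathcal X). \tag{4.2}$$

Taking $g=1$ shows that $\pi+h\in\mathcal P$ for large $n$.

Put $\gamma=e^{-4L/m}$, $\theta=\theta_0+\gamma$ and $\theta'=\theta_0+\gamma(1+\zeta)$. Consider a monomial of degree at most $k$ in $(t,x_1,x_2)$, with exponent $i$ in $x_2$. Along $x_\theta$, it is the product of $e^{-ib\gamma\sigma}$ and a combination of the $e^{j\sigma}$, $|j|\le K$, which is bounded by one. Expand the first factor to order $m-1$. The monomial then equals some $g\in\mathcal X$ along $x_\theta$, and $Sg$ along $x_{\theta'}$, up to errors of at most $(2k\gamma)^m\le n^{-3}$.

By (4.2), the moments of $(T,x(T))$ under $(\theta,\pi+h)$ and $(\theta',\pi)$ differ by $d_\alpha=O(n^{-3})$ for $|\alpha|\le k$. Always $|d_\alpha|\le1$. The Hermite expansion of the Gaussian density bounds the $L^1$ distance between the two laws of one observation by

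$$\sum_\alpha\frac{|d_\alpha|}{\sqrt{\alpha!}}=O(n^{-3}).$$

The two laws of the sample are therefore at total variation distance $O(n^{-2})$. On the other hand,

$$|\theta-\theta'|=\gamma\zeta\ge\exp\big(-CL\sqrt{\log\log L/\log L}\big).$$

The two-point testing bound gives (i).

For (ii), fix $a>0$ and $n_0$. Consider the set of $(\theta,\pi)$ such that $P_{\theta,\pi}(|\tilde\theta_n-\theta|\le n^{-a})\ge2/3$ for all $n\ge n_0$. It is closed, because the law of the sample is continuous in total variation. For large $n$ it cannot contain both pairs constructed above, since $|\theta-\theta'|>2n^{-a}$. These pairs converge to $(\theta_0,\pi)$, and such limits are dense. Hence the set has empty interior. Baire's theorem, applied over rational $a$ and all $n_0$, proves (ii). □

Discarding the observations of $x_1$ can only make estimation harder. The theorem therefore also holds for the scalar regression function $(1+t)^{-\theta}$, so root-$n$ estimation is not always possible in the model of [3].

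## 5. Conclusion

Errors of unknown law in both the times and the states cost only a factor $n^{o(1)}$ in the estimation of an analytic ODE. With Gaussian errors this holds at most sample sizes, and Theorem 4.1 shows that it cannot hold at all of them. In the Lotka-Volterra example, the slow ranges arise when the trajectory is extremely close to an algebraic curve without being one. Proposition 3.1 limits how often such a phenomenon can occur for any fixed trajectory.

These results concern rates only. We have not obtained a limit law or practical constants, and we do not claim that (2.2) is easy to minimize. Two natural questions remain open: whether the rate holds in Case U with a single observed coordinate, and whether the thin set can be taken to be finite for almost every parameter of a polynomial equation with rational coefficients.
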